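\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{The persistent maximum of the Gaussian $1/f^{\alpha}$-noise in the case $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Gaussian $1/f^\alpha$-noise with $\alpha<1$ and an eventually monotone, regularly varying spectrum. We find the limit law of the highest level that the standardized noise keeps at a single point while the frequency cutoff runs from $m$ to $n$, assuming that $m\to\infty$ and $\log m/\log n\to\gamma<1$. This level converges in probability to the largest zero of a Hermite function. For the spectrum $k^{-\alpha}$, its fluctuations are Gumbel if $m/\log n\to\infty$, reflected exponential if $m/\log n\to0$, and have distribution function $\exp(-cz/(e^z-1))$ if $m/\log n$ has a finite positive limit.
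\end{abstract}

\section{Introduction and statement of the result}\label{sec:main}

A $1/f^\alpha$-noise with $\alpha<1$ becomes a function only after its high frequencies are cut off. Kabluchko~\cite{kab} proved that with $n$ frequencies its maximum is about $\sqrt{2\log n}$ standard deviations high and has Gumbel fluctuations. The peaks depend on the cutoff, however, because doubling $n$ adds an independent field of comparable size. We ask how high a peak can be if it must be present, at one and the same point, for a whole range of cutoffs.

We keep the setting of~\cite{kab}. Let $U_k,V_k$ be independent standard Gaussian variables, and put
\[
X_n(t)=\sum_{k=1}^n\sqrt{R(k)}\,(U_k\sin kt+V_k\cos kt),\qquad \sigma_n^2=\sum_{k=1}^nR(k).
\]
Define the \emph{persistent maximum} by
\[
M_{m,n}=\max_{t\in[-\pi,\pi]}\ \min_{m\le k\le n}\frac{X_k(t)}{\sigma_k}.
\]
Thus $M_{n,n}$ is the maximum studied in~\cite{kab}.

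The Hermite function $\He_\nu$ is the solution of $f''-xf'+\nu f=0$ with $f(x)\sim x^\nu$ as $x\to+\infty$. For every $a\in\R$ there is a unique $\nu(a)>0$ such that $a$ is the largest real zero of $\He_{\nu(a)}$. Put
\[
\Sigma_{m,n}(a)=\sum_{k=m}^n\frac1{k^2}\Bigl(\frac{\sigma_k}{\sigma_m}\Bigr)^{\nu(a)}.
\]

\begin{theorem}\label{theo:main}
Let $R:(0,\infty)\to[0,\infty)$ be eventually monotone and regularly varying with index $-\alpha$, where $-\infty<\alpha<1$. Let $m,n\to\infty$ in such a way that $\log m/\log n\to\gamma\in[0,1)$. There is a constant $\kappa\in(0,\infty)$, depending only on $\alpha$ and $\gamma$, such that
\begin{equation}\label{eq:main}
\sup_{a\in\R}\left|\P[M_{m,n}\le a]-\exp\left(-\frac{\kappa}{\Sigma_{m,n}(a)}\right)\right|\longrightarrow0.
\end{equation}
In particular, $M_{m,n}$ converges in probability to the largest zero $a_*$ of the Hermite function of order $\frac{2}{(1-\alpha)(1-\gamma)}$.
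\end{theorem}

Formula~\eqref{eq:main} contains three different limit laws. The Gumbel law breaks down when the lower cutoff is of order $\log n$.

\begin{corollary}\label{cor:power}
In Theorem~\ref{theo:main}, let $R(k)=k^{-\alpha}$, and put $c_*=\frac{1-\alpha}2\nu'(a_*)>0$.
\begin{enumerate}
\item If $m/\log n\to\infty$ and $a_n$ solves $\Sigma_{m,n}(a_n)=\kappa$, then
\[
\P[c_*\log(n/m)\,(M_{m,n}-a_n)\le z]\to e^{-e^{-z}},\qquad z\in\R.
\]
\item If $m/\log n\to\lambda\in(0,\infty)$, then
\[
\P[c_*\log n\,(M_{m,n}-a_*)\le z]\to\exp\Bigl(-\kappa\lambda\,\frac{z}{e^z-1}\Bigr),\qquad z\in\R,
\]
where the fraction equals $1$ at $z=0$.
\item If $m/\log n\to0$, then
\[
\P[c_*m\,(M_{m,n}-a_*)\le z]\to e^{\kappa z},\qquad z\le0.
\]
\end{enumerate}
\end{corollary}

The theorem also decides which levels can be kept forever.

\begin{corollary}\label{cor:as}
Let $R$ be as in Theorem~\ref{theo:main} and fix $a\in\R$. The probability that some point $t$ satisfies $X_k(t)\ge a\sigma_k$ for all large $k$ is $1$ if $\sum_k\sigma_k^{\nu(a)}/k^2<\infty$, and $0$ otherwise. Hence $\sup_t\liminf_{k\to\infty}X_k(t)/\sigma_k$ is almost surely the largest zero of $\He_{2/(1-\alpha)}$.
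\end{corollary}

\begin{example}
For the random trigonometric polynomial, $R\equiv1$, the limit of $M_{m,n}$ equals $1$, $\sqrt3$ and $\sqrt{3+\sqrt6}$ for $\gamma=0$, $\frac13$ and $\frac12$. For $R(k)=k^{-\alpha}$, since $\nu(0)=1$, there is a point with eventually nonnegative partial sums if and only if $\alpha>-1$.
\end{example}

\begin{remark}
The closest earlier work concerns Brownian slow points. Davis~\cite{davis} proved that $\sup_t\liminf_{h\downarrow0}(B_{t+h}-B_t)/\sqrt h=1$; see also Greenwood and Perkins~\cite{gp}. Their constants come from exit problems for square root boundaries~\cite{breiman,uchiyama}, and so does $a_*$. The critical cases were settled in~\cite{dp,bb}, and the Hausdorff dimension of slow points of fractional Brownian motion was found in~\cite{kl}. For random power series, Dvoretzky and Erd\H os~\cite{de} gave a condition for divergence everywhere on the unit circle. Michelen and Sawhney~\cite{ms} used a branching argument to find points of convergence when the coefficients are $o(k^{-1/2})$. These results concern the existence and size of exceptional sets. We know of no earlier limit law for the extremal level.
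\end{remark}

\begin{remark}
Like Pickands' constant, $\kappa$ is obtained as a limit, and we have no closed form for it. The case $\gamma=1$, which includes the theorem of~\cite{kab}, is not treated here.
\end{remark}

Below, $c$ and $C$ are positive constants that need not be the same at each occurrence, and $m$ is always assumed to be large.

\section{Method of the proof}\label{sec:method}

Regard the cutoff $k$ as time, and kill a point when $X_k(t)/\sigma_k$ falls to $a$. Points much closer than $1/k$ move together, while points much farther apart move almost independently. The arcs of length $1/k$ that contain survivors therefore resemble a branching population of mean size about $k(\sigma_m/\sigma_k)^{\nu(a)}$.

For $\gamma>0$ this population is subcritical at the relevant levels, and we adapt the method of Pickands~\cite{pickands}. For $\gamma=0$ it is nearly critical, and \eqref{eq:main} is the extinction probability of a time-changed Feller diffusion; compare~\cite{feller,kersting}. In that case we compute all moments of the population size and show separately that a small population soon dies out. Van der Hofstad and Holmes~\cite{hh} combined these two ingredients for high-dimensional lattice models. There is no actual branching property here: the trajectories at two generic points already determine the whole field. We use It\^o's formula and the oscillation of the covariance in its place.

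We first make time continuous. Let $U,V$ be independent Brownian motions whose increments over $[k-1,k]$ are $U_k,V_k$. For real $y$ and $t\in\R/2\pi\mathbb Z$ put
\[
X_y(t)=\int_0^y\sqrt{R(\lceil s\rceil)}\,\bigl(\sin(\lceil s\rceil t)\,dU(s)+\cos(\lceil s\rceil t)\,dV(s)\bigr)
\]
and $\sigma_y^2=\int_0^yR(\lceil s\rceil)\,ds$. Fix $\chi\in\{0,1\}$ and let
\[
x_y(t)=X_y(t)/\sigma_y+\chi y^{-1/3}.
\]
The two values of $\chi$ will bracket the discrete problem. A point $t$ \emph{survives} $[u,v]$ if $x_y(t)>a$ for all $y\in[u,v]$. Let $S_y$ be the open set of points that survive $[m,y]$.

\begin{proposition}\label{prop:main}
Under the assumptions of Theorem~\ref{theo:main} there is $\kappa=\kappa(\alpha,\gamma)\in(0,\infty)$ with the following property. If $\iota\in(0,\infty)$ is fixed and $a=a(m,n)$ solves $\Sigma_{m,n}(a)=\iota$, then $\P[S_n=\emptyset]\to e^{-\kappa/\iota}$ for both values of $\chi$.
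\end{proposition}

\section{Facts about Hermite functions and regular variation}\label{sec:facts}

Let $\varphi$ be the standard Gaussian density. The following facts are classical; see~\cite[Ch.~12]{nist} and~\cite{uchiyama}. The operator $-\partial^2+x\partial$ on $L^2((a,\infty),\varphi)$, with the Dirichlet condition at $a$, has discrete spectrum. Its lowest eigenvalue $\nu(a)$ is simple, with eigenfunction $\He_{\nu(a)}$.

Let $h=h_a$ be this eigenfunction, extended by zero to $(-\infty,a]$ and normalized by $\int h\varphi=1$. It depends continuously on $a$. On $[a,\infty)$ we have $h'>0$, and $h$ and its derivatives grow at most polynomially, locally uniformly in $a$. The map $\nu:\R\to(0,\infty)$ is a smooth bijection with $\nu'(a)=h'(a)^2\varphi(a)/\int h^2\varphi>0$.

Put $\beta=1-\alpha$ and $\theta=1/(1-\gamma)=\beta\nu(a_*)/2$. Karamata's theorem and Potter's bound~\cite[\S1.5]{bgt} give $\sigma_y^2\sim yR(y)/\beta$ and, for each $\eta>0$,
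\begin{equation}\label{eq:potter}
c(v/u)^{\beta/2-\eta}\le\sigma_v/\sigma_u\le C(v/u)^{\beta/2+\eta},\qquad m\le u\le v.
\end{equation}
Hence the continuous increasing function $\Sigma_{m,n}$ tends to $0$ on $(-\infty,a_*)$ and to $\infty$ on $(a_*,\infty)$. So the level $a$ of Proposition~\ref{prop:main} exists, and $a\to a_*$. For this level put
\[
\Lambda_y=(\sigma_y/\sigma_m)^{\nu(a)},\qquad I(u,v)=\int_u^v\Lambda_y\,y^{-2}\,dy.
\]
Then $I(m,n)\to\iota$. Also $\Lambda_{sy}/\Lambda_y\to s^\theta$, uniformly in $y\ge m$ and locally uniformly in $s>0$.

We shall need the local limit of the noise. Fix $s_0>0$. Let $y\to\infty$, and let $t_1,\dots,t_p$ be points whose mutual distances, multiplied by $y$, tend to infinity. Then the fields
\begin{equation}\label{eq:window}
(s,z)\mapsto\sigma_y^{-1}(X_{sy}-X_{s_0y})(t_i+z/y),\qquad s\ge s_0,\ z\in\R,
\end{equation}
converge jointly in law, locally uniformly, to independent copies of the centered Gaussian field $G$ with covariance $\int_{s_0}^{s\wedge s'}\beta r^{\beta-1}\cos(r(z-z'))\,dr$.

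Indeed, the covariances within one field are Riemann sums, and tightness follows from Kolmogorov's criterion. The cross-covariances vanish in the limit, by integration by parts, the monotonicity of $R$, and the bound
\begin{equation}\label{eq:dirichlet}
\Bigl|\int_u^v\cos(\lceil s\rceil\delta)\,ds\Bigr|\le C/\delta,\qquad 0<\delta\le\pi.
\end{equation}
Letting $s_0\to0$ shows that the variables $X_y(t_i)/\sigma_y$ are asymptotically independent too.

We call $\xi_s(z)=s^{-\beta/2}(s_0^{\beta/2}x+G(s,z))$ the \emph{limit field started from $x$ at time $s_0$}. Survival for $\xi$ refers to the level $a_*$. In the time $\beta\log s$, the process $\xi_s(0)$ has generator $\frac12(\partial^2-x\partial)$. Start it from $x$ at time $1$, write $h_*=h_{a_*}$, and put
\[
T_sf(x)=s^\theta\,\E[f(\xi_s(0));\ 0\text{ survives }[1,s]],\qquad
\langle f\rangle=\frac{\int fh_*\varphi}{\int h_*^2\varphi}.
\]
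The spectral gap gives, for $f\in L^2(\varphi)$,
\begin{equation}\label{eq:gap}
T_sh_*=h_*,\qquad T_sf\to\langle f\rangle h_*\quad(s\to\infty).
\end{equation}
The convergence is locally uniform, because the transition densities with respect to $\varphi$ are bounded in $L^2(\varphi)$, locally uniformly in the starting point.

\section{Proof of the main result}\label{sec:proof}

We write $\E_u,\P_u$ for conditioning on the past up to time $u$. The future depends on the past only through the function $x_u$, and it is increasing in $x_u$. These symbols therefore make sense for any smooth initial function $x_u$, and all estimates below are uniform in it. Time intervals $[u,v]$ always satisfy $u\ge m$ and $v\ge2u$.

\subsection{Upper bounds}

A \emph{step} is an interval $[y,y']$ with $2\le y'/y\le4$. We divide $[u,v]$ into steps by points $u=y_0<\dots<y_N=v$, where $y_r=2^ru$ for $r<N$. Put
\[
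\|f\|_{y,t}=|f(t)|+\frac1y\sup_{|s-t|\le2\pi/y}|f'(s)|,\qquad Z_y(t)=\|x_y\|_{y,t}.
\]
Our weight function is $\Omega_y=\exp(b\sum_iZ_y(t_i))$. Here $b>0$ is arbitrary, and the sum runs over any finite set containing the points under discussion. Constants may depend on $b$ and on the number of points.

For a step let $\zeta=2+\sigma_y^{-1}\sup_{y\le s\le y'}\|X_s-X_y\|_{y,t}$, which is independent of the past. There is a fixed $\varrho<1$ with $\sigma_y/\sigma_{y'}\le\varrho$, so
\begin{equation}\label{eq:contr}
\sup_{y\le s\le y'}\|x_s\|_{y,t}\le Z_y(t)+\zeta,\qquad Z_{y'}(t)\le\varrho Z_y(t)+\zeta.
\end{equation}
Doob's inequality and $\sup|f'|\le|f'(t)|+\int|f''|$ give $\E\zeta\le C$. By Gaussian concentration, each exponential moment of $\zeta$ is uniformly bounded. In the same way, $\E\Omega_m\le C$. The Cauchy--Schwarz inequality now gives, for every event $E$,
\begin{equation}\label{eq:cs}
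\E_y[\Omega_{y'};E]\le C\,\Omega_y^{\varrho}\,\P_y[E]^{1/2}.
\end{equation}

During a step, $(\sigma_s/\sigma_y)(x_s(t)-a)$ is a Brownian motion with bounded deterministic drift in the time $\sigma_s^2/\sigma_y^2$, which runs over an interval of length of order one. The minimum of Brownian motion over such an interval has a bounded density. By Girsanov's formula and Cauchy--Schwarz,
\begin{equation}\label{eq:anti}
\P_y\Bigl[\bigl|\min_{y\le s\le y'}x_s(t)-a\bigr|\le\eta\Bigr]\le C\sqrt\eta.
\end{equation}

Given $t_1,\dots,t_p$, let $\cA(u,v)$ be the event that all of them survive $[u,v]$, and let $H_y=\prod_{i=1}^ph(x_y(t_i))$. Note that $H_y\le C\Omega_y$.

\begin{lemma}\label{lem:sep}
Let the mutual distances of $t_1,\dots,t_p$ be at least $\delta\ge1/u$, with $\delta=\infty$ if $p=1$. Put $e(u)=(u\delta)^{-1}+u^{-1/3}$. Then
\begin{align}
\bigl|(\Lambda_v/\Lambda_u)^p\,\E_u[H_v;\cA(u,v)]-H_u\bigr|&\le Ce(u)\Omega_u,\label{eq:sepH}\\
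(\Lambda_v/\Lambda_u)^p\,\E_u[\Omega_v;\cA(u,v)]&\le CH_u+C(e(u)+u/v)\Omega_u.\label{eq:sepO}
\end{align}
\end{lemma}

\begin{proof}
We first prove \eqref{eq:sepH} for one step $[y,y']$. We may assume that all $x_y(t_i)>a$. Let $\tau$ be the first time at which one of these processes reaches $a$, and let $w(s)=R(\lceil s\rceil)/\sigma_s^2$. The drift of $x_s(t_i)$ is $-\frac12w(s)x_s(t_i)+O(s^{-4/3})$. The covariations are $w(s)\cos(\lceil s\rceil(t_i-t_l))\,ds$.

Apply It\^o's formula to $(\Lambda_s/\Lambda_y)^pH_s$, stopped at $\tau$. The diagonal terms cancel by Hermite's equation. The mean increment is therefore $O(y^{-1/3}\Omega_y)$ plus
\[
\sum_{i<l}\int_y^{y'}\cos(\lceil s\rceil(t_i-t_l))\,w(s)\,(\Lambda_s/\Lambda_y)^p\,\E_y[g^{il}_s;\tau>s]\,ds,
\]
where $g^{il}_s\ge0$ is $H_s$ with $h$ replaced by $h'$ in the factors $i$ and $l$. Write
\[
\E_y[g_s^{il};\tau>s]=\E_y\,g^{il}_{s\wedge\tau}-\E_y[g^{il}_\tau;\tau\le s].
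\]
By \eqref{eq:contr}, both terms are at most $C\Omega_y$. The first has derivative $O(\Omega_y/y)$, again by It\^o's formula, and the second is monotone in $s$. Since $R$ is monotone, the supremum and total variation of $w$ on the step are $O(1/y)$. Integration by parts and \eqref{eq:dirichlet} bound each integral by $C\Omega_y/(y\delta)$, as required.

Next we claim that
\begin{equation}\label{eq:foster}
(\Lambda_{y'}/\Lambda_y)^p\,\E_y[\Omega_{y'};\cA(y,y')]\le\tfrac12\Omega_y+CH_y.
\end{equation}
By \eqref{eq:cs}, the left side is at most $\frac12\Omega_y$ if $\Omega_y$ exceeds a large constant. By \eqref{eq:cs} and \eqref{eq:anti}, the same holds if some $x_y(t_i)\le a+\eta$, where $\eta$ is a small constant. In the remaining case the left side is bounded and $H_y\ge c$.

Now divide $[u,v]$ into steps. Let $f_r$ and $g_r$ be the conditional expectations of $\Omega_{y_r}$ and $H_{y_r}$ on $\cA(u,y_r)$, multiplied by $(\Lambda_{y_r}/\Lambda_u)^p$. We have shown that
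\[
f_{r+1}\le\tfrac12f_r+Cg_r,\qquad|g_{r+1}-g_r|\le Ce(y_r)f_r.
\]
With $g_r^*=\max(f_0,g_0,\dots,g_r)$ this gives $f_r\le Cg_r^*$ and $g^*_{r+1}\le(1+Ce(y_r))g_r^*$. Since $\sum_re(y_r)\le Ce(u)\le C$, we get $f_r\le C\Omega_u$. The second recursion now yields \eqref{eq:sepH}, and then the first yields \eqref{eq:sepO}.
\end{proof}

For arbitrary points $t_1,\dots,t_p$, let $\delta_2,\dots,\delta_p$ be the gaps between neighbours on the circle, with one largest gap omitted, and let $\delta_1=\infty$. Put
\[
K_{u,v}(\delta)=\Lambda_{\min(\max(u,1/\delta),v)},\qquad
\Pi(u,v)=\prod_{i=1}^p\frac{K_{u,v}(\delta_i)}{\Lambda_v}.
\]
Then $\Pi(u,v)\Pi(v,v')=\Pi(u,v')$, and $\Pi\ge c$ on a step.

\begin{lemma}\label{lem:arcs}
Let $J_i\ni t_i$ be arcs, possibly single points, of length at most $\ell\le2\pi/v$. Let $\cB(u,v)$ be the event that each $J_i$ contains a point that survives $[u,v]$. Let $\cB^*(u,v)$ be the event that, in addition, some $J_i$ contains a point that does not. Then
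\begin{align}
\E_u[\Omega_v;\cB(u,v)]&\le C\,\Pi(u,v)\,\Omega_u,\label{eq:B}\\
\E_u[\Omega_v;\cB^*(u,v)]&\le C(v\ell)^{1/8}\,\Pi(u,v)\,\Omega_u.\label{eq:Bstar}
\end{align}
\end{lemma}

\begin{proof}
Label the points cyclically, starting after the omitted gap, so that $\delta_i=t_i-t_{i-1}$. In a step starting at $y$, keep only the survival conditions for the points with $\delta_i\ge1/y$. These points are $1/y$-separated, and their set changes at most $p-1$ times. Applying \eqref{eq:sepO} between the changes gives \eqref{eq:B} with $\cA$ in place of $\cB$.

Call a step \emph{mixed} if some $J_i$ contains both a point that survives it and a point that does not. During the step $[y,y']$, the oscillation of $x_s$ on $J_i$ is at most $y\ell(Z_y(t_i)+\zeta)$. Markov's inequality and \eqref{eq:anti} with $\eta=\sqrt{y\ell}$ show that the step is mixed with probability at most $C(y\ell)^{1/4}(1+\sum_iZ_y(t_i))$. By \eqref{eq:cs},
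\[
\E_y[\Omega_{y'};\text{ the step is mixed}]\le C(y\ell)^{1/8}\Omega_y.
\]

Let $C_r<\infty$ be the best constant in \eqref{eq:B} for the interval $[y_r,v]$, with $C_N=1$. On $\cB^*(y_r,v)$ there is a first mixed step $[y_s,y_{s+1}]$. All $t_i$ survive the steps before it, and each $J_i$ contains a point that survives all steps after it. Hence
\[
\E_{y_r}[\Omega_v;\cB^*(y_r,v)]\le C\,\Pi(y_r,v)\,\Omega_{y_r}\sum_{s=r}^{N-1}(y_s\ell)^{1/8}C_{s+1}.
\]
Since $\cB\subset\cA\cup\cB^*$, it follows that $C_r\le C+C\sum_{s\ge r}(y_s\ell)^{1/8}C_{s+1}$. Moreover $\sum_s(y_s\ell)^{1/8}\le C(v\ell)^{1/8}\le C$. The discrete Gronwall inequality gives $C_r\le C$, and both claims follow.
\end{proof}

Let $\mu$ be the uniform probability measure on the circle. We measure the size of the population by
\[
W_y=\int F_y\,d\mu,\qquad F_y(t)=\Lambda_y\,h(x_y(t))\,\one_{S_y}(t).
\]
By \eqref{eq:B},
\begin{equation}\label{eq:ppoint}
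\E_u\prod_{i=1}^pF_v(t_i)\le C\Lambda_u\prod_{i=2}^pK_{u,v}(\delta_i)\prod_{i=1}^pe^{bZ_u(t_i)}\one_{S_u}(t_i).
\end{equation}
We also note that
\begin{equation}\label{eq:intK}
\int_0^{1/u}K_{u,v}(\delta)\,d\delta=I(u,v)+\Lambda_v/v.
\end{equation}

\subsection{Loss of memory}

We shall repeatedly use the following remark. Suppose that a function of the values $x_y(t_i)$ tends to zero locally uniformly and is bounded by $C\Omega_y^{1/2}$. Then it is $o(\Omega_y)$. Bounds by $C\Omega_y^{1/2}$ come from the preceding lemmas with $b/2$ in place of $b$.

\begin{lemma}\label{lem:mix}
Let the mutual distances of $t_1,\dots,t_p$ be at least $\delta$, and let $u\delta\to\infty$ and $v/u\to\infty$. Let $f_1,\dots,f_p$ be fixed nondecreasing functions with $0\le f_i(x)\le Ce^{b|x|/2}$. Then
\[
(\Lambda_v/\Lambda_u)^p\,\E_u\Bigl[\prod_if_i(x_v(t_i));\cA(u,v)\Bigr]=H_u\prod_i\langle f_i\rangle+o(\Omega_u).
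\]
\end{lemma}

\begin{proof}
Fix a large $s$ and put $y=v/s$. By \eqref{eq:window}, the left side with $y$ in place of $u$ converges locally uniformly to $\prod_iT_sf_i(x_y(t_i))$. Here we use that the minimum and the endpoint of the limit process have no atoms. By \eqref{eq:sepO}, this quantity is at most $C\Omega_y^{1/2}$, with $C$ independent of $s$. By \eqref{eq:gap}, it therefore differs from $H_y\prod_i\langle f_i\rangle$ by at most $(\eta_s+o(1))\Omega_y$, where $\eta_s\to0$ as $s\to\infty$. Apply Lemma~\ref{lem:sep} on $[u,y]$ and let $s\to\infty$.
\end{proof}

If $|f(x)|\le Ce^{b|x|/2}$ and $|\eta|\le1$, then moving the shift onto $h_*\varphi$ gives
\begin{equation}\label{eq:shift}
\langle f(\cdot+\eta)\rangle=\langle f\rangle+O(|\eta|),
\end{equation}
uniformly in such $f$.

\subsection{The case $\gamma>0$}

Here $\theta>1$, and Karamata's theorem gives $\Lambda_n/n\to(\theta-1)\iota$. Fix an integer $A$. Divide the circle into $\lceil n/A\rceil$ equal \emph{long} arcs, and each long arc into $A$ equal \emph{short} arcs.

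We claim that there is a number $\mathcal H(A)$, depending only on $A,\alpha,\gamma$, such that
\begin{equation}\label{eq:pick}
\Lambda_n^p\,\P[\cB(m,n)]\to\mathcal H(A)^p
\end{equation}
for any long arcs $J_1,\dots,J_p$ at mutual distances at least $m^{-1/2}$. In the proof of this claim, constants may depend on $A$ but not on the large number $L$.

Let $t_i$ be the left endpoint of $J_i$, let $y=n/L$, and put $\Psi=(\Lambda_n/\Lambda_y)^p\,\P_y[\cB(y,n)]$. Applying \eqref{eq:B} on $[y,n/A]$ gives $\Psi\le C\Omega_y^{1/2}$. The events $\cB(m,n)$ and $\cA(m,y)\cap\cB(y,n)$ differ only on $\cB^*(m,y)\cap\cB(y,n)$. So \eqref{eq:Bstar} gives
\[
\Lambda_n^p\,\P[\cB(m,n)]=\Lambda_y^p\,\E[\Psi;\cA(m,y)]+O(L^{-1/8}).
\]
For the limit field started from $x$ at time $1/L$, let
\[
\psi_L(x)=L^\theta\,\P\bigl[\text{some }z\in[0,2\pi A]\text{ survives }[1/L,1]\bigr].
\]
This function is nondecreasing. It is at most $Ce^{b|x|/2}$, by \eqref{eq:window} and \eqref{eq:B} with a constant initial function.

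The oscillation of $x_y$ on $J_i$ is at most $L^{-1/2}$ unless $Z_y(t_i)\ge c\sqrt L$, in which case $\Omega_y^{1/2}\le C\Omega_y/L$. By monotonicity and \eqref{eq:window}, $\Psi$ therefore lies between the two quantities
\[
\prod_i\psi_L\bigl(x_y(t_i)\pm2L^{-1/2}\bigr)\pm(C/L+o(1))\Omega_y.
\]
Lemma~\ref{lem:mix}, \eqref{eq:shift} and $\E H_m\to1$ now give
\[
\Lambda_n^p\,\P[\cB(m,n)]=\langle\psi_L\rangle^p+O(L^{-1/8})+o(1).
\]
The left side does not depend on $L$. Hence $\mathcal H(A)=\lim_{L\to\infty}\langle\psi_L\rangle$ exists and \eqref{eq:pick} holds.

From now on constants do not depend on $A$. Applying \eqref{eq:B} to short arcs gives $\mathcal H(A)\le CA$. Let $\mathcal N$ be the number of long arcs that meet $S_n$. In its $p$th factorial moment, we bound the terms not covered by \eqref{eq:pick} by passing to short arcs.

Consider $p$ short arcs whose left endpoints have gaps $d_2,\dots,d_p\ge1$, measured in short arcs. By \eqref{eq:B} and \eqref{eq:potter}, all of them meet $S_n$ with probability at most $Cn^{-1}\prod_{i\ge2}(d_i^{-1-c}+n^{-1})$, for some $c\in(0,1)$. In the terms considered, some gap $d_i$ is at most $nm^{-1/2}$. The short arcs lie in distinct long arcs, so for given gaps they have at most $Cn\min(1,d_i/A)$ positions. These terms thus contribute at most
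\[
C\sum_{d\le nm^{-1/2}}\min(1,d/A)\,(d^{-1-c}+n^{-1})\le CA^{-c}+o(1).
\]
Consequently,
\[
\E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-p+1)]=\Bigl(\frac{\mathcal H(A)}{A(\theta-1)\iota}\Bigr)^p+O(A^{-c})+o(1).
\]

Put $\kappa=(\theta-1)^{-1}\liminf_{A\to\infty}\mathcal H(A)/A$. Apply Bonferroni's inequalities to $\P[S_n=\emptyset]=\P[\mathcal N=0]$, and let $A\to\infty$ along a sequence attaining the lower limit. This gives $\P[S_n=\emptyset]\to e^{-\kappa/\iota}$.

Finally, $\E W_n\to1$ by \eqref{eq:sepH}, and $\E W_n^2\le C$ by \eqref{eq:ppoint} and \eqref{eq:intK}. So $\P[S_n\ne\emptyset]\ge c$, which shows that $\kappa>0$. This proves Proposition~\ref{prop:main} for $\gamma>0$.

\subsection{The case $\gamma=0$: moments}

Now $\theta=1$. The next lemma shows that each separation of two points contributes the same constant factor.

\begin{lemma}\label{lem:split}
There is $\varsigma\in(0,\infty)$, depending only on $\alpha$, with the following property. Let $t_1,\dots,t_p$ have mutual distances at least $\delta'$, and let $t_0$ be at distance $\delta$ from $t_1$. If $u\delta'\to\infty$, $u\delta\to0$ and $v\delta\to\infty$, then
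\begin{equation}\label{eq:split}
\frac{\Lambda_v^{p+1}}{\Lambda_u^p\Lambda_{1/\delta}}\,
\E_u\bigl[h(x_v(t_0))H_v;\ t_0,\dots,t_p\text{ survive }[u,v]\bigr]=\varsigma H_u+o(\Omega_u).
\end{equation}
\end{lemma}

\begin{proof}
Denote the left side by $Q(u,v)$. Fix a large $L$, and put $y_-=1/(L\delta)$ and $y_+=L/\delta$. Constants do not depend on $L$.

By \eqref{eq:sepH} on $[y_+,v]$ and \eqref{eq:B} on $[u,y_+]$, replacing $v$ by $y_+$ changes $Q$ by at most $(C/L+o(1))\Omega_u$. By \eqref{eq:B}, $\Psi=Q(y_-,y_+)$ is at most $C\Omega_{y_-}^{1/2}$. We drop the condition that $t_0$ survive $[u,y_-]$, using \eqref{eq:Bstar} for the arc between $t_0$ and $t_1$. This gives
\[
Q(u,v)=(\Lambda_{y_-}/\Lambda_u)^p\,\E_u[\Psi;\cA(u,y_-)]+(O(L^{-1/8})+o(1))\Omega_u.
\]

For the limit field started from $x$ at time $1/L$, let
\[
\psi_L(x)=L^3\,\E\bigl[h_*(\xi_L(0))h_*(\xi_L(1));\ 0\text{ and }1\text{ survive }[1/L,L]\bigr].
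\]
As before, $\psi_L$ is nondecreasing and at most $Ce^{b|x|/2}$. The quantity $\Psi$ is a nondecreasing function of the values $x_{y_-}(t_i)$. If the values at $t_0$ and $t_1$ both equal $x$, then by \eqref{eq:window} and \eqref{eq:gap} it converges locally uniformly to $\psi_L(x)\prod_{i\ge2}h_*(x_{y_-}(t_i))$.

In general these two values differ by at most $Z_{y_-}(t_1)/L$. Treating the case $Z_{y_-}(t_1)>\sqrt L$ as before, we see that $\Psi$ lies between
\[
\psi_L\bigl(x_{y_-}(t_1)\pm L^{-1/2}\bigr)\prod_{i\ge2}h_*(x_{y_-}(t_i))\pm(C/L+o(1))\Omega_{y_-}.
\]
Lemma~\ref{lem:mix} and \eqref{eq:shift} give
\[
Q(u,v)=\langle\psi_L\rangle H_u+(O(L^{-1/8})+o(1))\Omega_u.
\]
Take $p=1$ and $x_u\equiv a+1$. Since $Q(u,v)$ does not depend on $L$, the limit $\varsigma=\lim_{L\to\infty}\langle\psi_L\rangle$ exists. This proves \eqref{eq:split}.

It remains to show that $\varsigma>0$. Keep $p=1$ and $x_u\equiv a+1$, and fix $L$ large. Apply Lemma~\ref{lem:mix} with $f_1=\one_{(a_*+1,\infty)}$ and subtract the errors estimated above. With probability at least $c\Lambda_u/\Lambda_{y_-}$, both points survive $[u,y_-]$ and end above $a+\frac12$.

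The pair $(G(s,0),G(s,1))$, $1/L\le s\le L$, has full support among continuous paths starting at the origin, since $|\cos s|<1$ almost everywhere. So, with conditional probability bounded below, both points also survive $[y_-,y_+]$ and end above $a+1$. By monotonicity we may then replace $x_{y_+}$ by the constant $a+1$. By \eqref{eq:sepH}, the interval $[y_+,v]$ contributes a factor at least
\[
(\Lambda_{y_+}/\Lambda_v)^2\bigl(h(a+1)^2-C/L-o(1)\bigr).
\]
Multiplying the three bounds gives $\liminf Q(u,v)>0$.
\end{proof}

Put $\kappa=2\pi/\varsigma$ and $\eps_y=\Lambda_y/y$. For fixed $L$, every $y\in[m,n]$ lies in an interval $[u,Lu]\subset[m,n]$, and $I(u,Lu)\sim\eps_y\log L$. Since $I(m,n)$ is bounded,
\begin{equation}\label{eq:epssmall}
\sup_{m\le y\le n}\eps_y\to0.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $v\le n$ and $I(m,v)\to\kappa\tau$, where $\tau>0$. Then $W_v$ converges in law to the sum of a Poisson number, with mean $1/\tau$, of independent exponential variables with mean $\tau$.
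\end{lemma}

\begin{proof}
Write $K=K_{m,v}$. Consider a sequence of configurations of $p$ points in which each gap $\delta_i$ is either \emph{large}, meaning $m\delta_i\to\infty$, or \emph{small}, meaning $m\delta_i\to0$ and $v\delta_i\to\infty$. Suppose also that the ratio of any two small gaps tends to $0$ or $\infty$. If there are $q$ small gaps, we claim that
\begin{equation}\label{eq:factor}
\E\prod_{i=1}^pF_v(t_i)=(\varsigma^q+o(1))\prod_{i=2}^pK(\delta_i).
\end{equation}

We use induction on $q$, for arbitrary $v\ge2m$. For $q=0$, the claim follows from \eqref{eq:sepH} and $\E H_m\to1$. Otherwise let $\delta$ be the smallest gap. Choose $u\ge2m$ such that $u\delta\to0$ while $u$ times every other gap tends to infinity. Lemma~\ref{lem:split} on $[u,v]$ removes one endpoint of this gap from the product and yields the factor $\varsigma K(\delta)$. Its error term is negligible by \eqref{eq:B}. By \eqref{eq:Bstar}, we may drop the condition that the removed point survive $[m,u]$. The remaining gaps change by factors $1+o(1)$, so the induction hypothesis applies at time $u$. This proves \eqref{eq:factor}.

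Now integrate over the points. By \eqref{eq:intK} and \eqref{eq:epssmall}, the measure $K(\delta)\,d\delta$ has mass $\kappa\tau+o(1)$ on $(0,1/m)$, and it is Lebesgue measure beyond $1/m$. For fixed $L$, it gives mass $o(1)$ to $(0,L/v)$ and, uniformly in $\delta_0\le1/m$, to $[\delta_0/L,L\delta_0]$. By \eqref{eq:ppoint}, the configurations not covered by \eqref{eq:factor} are therefore negligible.

The small gaps join the points into linearly ordered clusters. The positions of the clusters range over a set of asymptotically full measure. Each small gap contributes $\varsigma\kappa\tau/(2\pi)=\tau$. Hence
\[
\E W_v^p\to\sum_{\mathcal P}\ \prod_{B\in\mathcal P}|B|!\,\tau^{|B|-1},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$. The limiting cumulants are $k!\,\tau^{k-1}$. These are the cumulants of the stated law, which is determined by its moments.
\end{proof}

\subsection{The case $\gamma=0$: extinction}

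Lemma~\ref{lem:moments} does not distinguish a small $W_n$ from an empty $S_n$. To do so we must control sets of survivors that are scattered in very short intervals.

In this subsection a subscript $j$ stands for the time $y_j=2^jm$. Let $\cD_l$, $l\ge0$, be nested partitions of the circle into $y_l$ equal arcs. For $l\ge j$, let $\partial_{j,l}$ be the union of the arcs of $\cD_l$ that meet both $S_j$ and its complement. Put $\omega_j(t)=e^{Z_j(t)}$ and
\[
N_j=\Lambda_j\int_{S_j}\omega_j\,d\mu,\qquad
N_j^*=\Lambda_j\sum_{l\ge j}2^{(l-j)/16}\int_{\partial_{j,l}}\omega_j\,d\mu.
\]
Lemma~\ref{lem:arcs} on $[m,y_j]$ gives $\E(N_j+N_j^*)\le C$ for $j\ge1$. The arcs of $\cD_j$ that meet $S_j$ have total measure at most $(N_j+N_j^*)/\Lambda_j$. In particular,
\begin{equation}\label{eq:onearc}
N_j+N_j^*\ge\eps_j\quad\text{if }S_j\ne\emptyset.
\end{equation}

For $k>j$ we have
\begin{equation}\label{eq:drift}
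\begin{aligned}
|\E_jW_k-W_j|&\le Cm^{-1/3}N_j,\\
\E_jN_k&\le CW_j+C(2^{j-k}+m^{-1/3})N_j,\\
\E_jN_k^*&\le CN_j+C2^{(j-k)/16}N_j^*.
\end{aligned}
\end{equation}
The first two lines are Lemma~\ref{lem:sep} with $p=1$. For the third, an arc of $\partial_{k,l}$ lies either in $\partial_{j,l}$ or in $S_j$. In the first case use \eqref{eq:B}. In the second use \eqref{eq:Bstar}, whose factor $2^{(k-l)/8}$ makes the sum over $l$ converge.

Put $D_j=N_j+c_0N_j^*$ with a small $c_0>0$. By \eqref{eq:drift} there are constants $k_0$ and $C_0$ such that
\begin{equation}\label{eq:D}
\E_jD_k\le\tfrac14D_j+C_0W_j,\qquad k\ge j+k_0.
\end{equation}

\begin{lemma}\label{lem:ext}
If $j\ge1$ and $y_j<n$, then
\[
\P_j[S_n\ne\emptyset]\le C\left(\frac{W_j+D_j}{I(y_j,n)}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $Y_j=W_j+c_1D_j$, where $c_1>0$ is chosen below. We show that whenever $S_j\ne\emptyset$ there is $k>j$, determined by the past at time $y_j$, such that
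\begin{equation}\label{eq:round}
\E_j\sqrt{Y_k}\le(1-c)\sqrt{Y_j},\qquad\sum_{l=j}^k\eps_l\le CY_j.
\end{equation}
Throughout we use that $\frac12\le\eps_{l+1}/\eps_l\le2$.

\emph{Case 1: $D_j\le4C_0W_j$.} Then $\eps_j\le CW_j$ by \eqref{eq:onearc}. Let $\Gamma$ be a large constant, and let $k\ge j+k_0$ be minimal with $\sum_{l=j}^k\eps_l\ge\Gamma W_j$. This sum is at most $C\Gamma W_j$.

We first bound the second moment of $W_k$ from below. Let
\[
S'=\{t\in S_j:\ x_j(t)\ge a+\eta,\ \omega_j(t)\le1/\eta\}.
\]
On $S_j\setminus S'$ we have $h(x_j)\le C\sqrt\eta\,\omega_j$. For a small fixed $\eta$, the set $S'$ therefore carries at least half of $W_j$, and $\Lambda_j\mu(S')\ge cW_j$. Consequently, for every $l\ge j$, at most $Cy_l\mu(S')$ arcs of $\cD_l$ meet $S'$.

By Cauchy--Schwarz, the pairs in $S'\times S'$ that lie in a common arc of $\cD_l$ have measure at least $c\mu(S')/y_l$. For a small $c'>0$, at least half of this measure comes from pairs at distance between $c'/y_l$ and $2\pi/y_l$. By Lemma~\ref{lem:split} with $p=1$, there is a constant $k_1$ such that these pairs satisfy
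\[
\E_j[F_k(t)F_k(t')]\ge c\Lambda_j\Lambda_l\qquad\text{if }j+k_1\le l\le k-k_1.
\]
Each pair occurs for a bounded number of values of $l$. Hence
\[
\E_jW_k^2\ge cW_j\sum_{l=j+k_1}^{k-k_1}\eps_l\ge(c\Gamma-C)W_j^2,
\]
with constants independent of $\Gamma$. Fix $\Gamma$ so that $\E_jW_k^2\ge2W_j^2$.

For the third moment, use \eqref{eq:ppoint} with $b=\frac13$ and put $g=\omega_j^{1/3}\one_{S_j}$. Then $\Lambda_j\int g\,d\mu\le\Lambda_j\int g^3\,d\mu=N_j$. By \eqref{eq:intK}, the kernel $K_{j,k}$ is at most $\Lambda_j$ plus a function with integral at most $CW_j$. The inequalities of H\"older and Young give
\[
\E_jW_k^3\le C\Lambda_j\int g\,(K_{j,k}*g)^2\,d\mu\le C(N_j^3+N_jW_j^2)\le CW_j^3.
\]

Write $w=W_k/W_j$. Since $w^2-1=(\sqrt w-1)(\sqrt w+1)(w+1)$, Cauchy--Schwarz gives
\[
1\le\bigl(\E_j[w^2-1]\bigr)^2\le C\,\E_j(\sqrt w-1)^2=C\bigl(1+\E_jw-2\E_j\sqrt w\bigr).
\]
By \eqref{eq:drift}, $\E_jw=1+o(1)$, so $\E_j\sqrt w\le1-c$. Together with \eqref{eq:D}, this yields
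\[
\E_j\sqrt{Y_k}\le\bigl(1-c+\sqrt{2c_1C_0}\bigr)\sqrt{W_j}.
\]
Fixing $c_1$ small proves \eqref{eq:round} in this case.

\emph{Case 2: $D_j>4C_0W_j$.} Take $k=j+k_0$. By \eqref{eq:drift} and \eqref{eq:D}, for large $m$,
\[
\E_jY_k\le W_j+\tfrac34c_1D_j\le(1-c)Y_j.
\]
Jensen's inequality and \eqref{eq:onearc} give \eqref{eq:round}.

Iterating \eqref{eq:round} produces stopping indices $j=j_0<j_1<\cdots$. We stop when the set of survivors is empty, in which case $Y=0$. Then $\E_j\sum_i\sqrt{Y_{j_i}}\le C\sqrt{Y_j}$. If $S_n\ne\emptyset$, the rounds cover $[y_j,n]$, so
\[
I(y_j,n)\le C\sum_iY_{j_i}\le C\Bigl(\sum_i\sqrt{Y_{j_i}}\Bigr)^2.
\]
The lemma follows from Markov's inequality.
\end{proof}

We can now prove Proposition~\ref{prop:main} for $\gamma=0$. Since $S_n=\emptyset$ implies $W_n=0$, Lemma~\ref{lem:moments} gives $\limsup\P[S_n=\emptyset]\le e^{-\kappa/\iota}$.

For the lower bound fix $0<\iota'<\iota$. By \eqref{eq:epssmall} we can choose $j$ with $I(m,y_j)\to\iota'$. Lemma~\ref{lem:moments} gives $\liminf\P[W_j<\eta]\ge e^{-\kappa/\iota'}$ for each $\eta>0$. For fixed $r$, two applications of \eqref{eq:drift} give
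\[
\E_j(W_{j+2r}+D_{j+2r})\le CW_j+(C2^{-r/16}+o(1))D_j.
\]
Also $\E D_j\le C$ and $I(y_{j+2r},n)\to\iota-\iota'$. Lemma~\ref{lem:ext}, applied at the index $j+2r$, gives
\[
\limsup\P[W_j<\eta,\ S_n\ne\emptyset]\le C\Bigl(\frac{\eta+2^{-r/16}}{\iota-\iota'}\Bigr)^{1/2}.
\]
Let $r\to\infty$, then $\eta\to0$, and then $\iota'\uparrow\iota$. We obtain $\liminf\P[S_n=\emptyset]\ge e^{-\kappa/\iota}$, which completes the proof of Proposition~\ref{prop:main}.

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\Sigma_{m,n}(a)=\iota$. If $S_n\ne\emptyset$ for $\chi=0$, then $M_{m,n}>a$.

Conversely, with probability tending to one, the oscillations of $U$ and $V$ on $[k-1,k]$ are at most $k^{1/10}$ for all $k>m$. On this event, $|X_y(t)-X_k(t)|\le C\sigma_kk^{-2/5}$ for all $t$ and $y\in[k-1,k]$. Moreover $\sigma_y/\sigma_k=1+O(1/k)$. So on this event $M_{m,n}>a$ implies $S_n\ne\emptyset$ for $\chi=1$.

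Proposition~\ref{prop:main} now gives $\P[M_{m,n}\le a]\to e^{-\kappa/\iota}$ for every $\iota\in(0,\infty)$. Both functions of $a$ in \eqref{eq:main} are nondecreasing with values in $[0,1]$, so the convergence is uniform. The convergence to $a_*$ follows from the limits of $\Sigma_{m,n}$ noted after \eqref{eq:potter}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Put $T=\log(n/m)$ and $\rho(a)=\beta\nu(a)/2-1$. Since $\sigma_k^2\sim k^\beta/\beta$, uniformly for $a$ near $a_*$,
\[
\Sigma_{m,n}(a)\sim\frac Tm\cdot\frac{e^{\rho(a)T}-1}{\rho(a)T}.
\]
In the first case, $\Sigma_{m,n}(a_n)=\kappa$ forces $a_n\to a_*$ and $\rho(a_n)T\to\infty$. Adding $z/(c_*T)$ to $a_n$ then multiplies $\Sigma_{m,n}$ by $e^z+o(1)$.

In the other two cases $\gamma=0$, $T\sim\log n$ and $\rho(a)\sim c_*(a-a_*)$. At the stated levels, $\Sigma_{m,n}$ tends to $(e^z-1)/(\lambda z)$ and to $1/|z|$, respectively. Now apply \eqref{eq:main}.
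\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Let $E_m$ be the event that some $t$ satisfies $X_k(t)\ge a\sigma_k$ for all $k\ge m$. These events increase with $m$, and $E_m=\bigcap_n\{M_{m,n}\ge a\}$ by compactness. Taking left limits shows that \eqref{eq:main} also holds for $\P[M_{m,n}<a]$. Apply it with $\gamma=0$, letting $n$ grow sufficiently fast with $m$. This gives
\[
\P[E_m]=1-\exp\bigl(-\kappa/\Sigma_{m,\infty}(a)\bigr)+o(1),\qquad m\to\infty.
\]
If the series converges, then $\Sigma_{m,\infty}(a)\to0$. Otherwise $\Sigma_{m,\infty}(a)=\infty$. This proves the first assertion. The series converges for $\nu(a)<2/\beta$ and diverges for $\nu(a)>2/\beta$, so the second assertion follows by taking rational $a$.
\end{proof}

\end{document}
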